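# Geometry of Deliberative Coalition Formation: Two-Way Compromises Characterize Smooth Norms in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deliberation model of Elkind, Grossi, Shapiro and Talmon, agents in a metric space gather around proposals that they prefer to the status quo. A *$k$-compromise* lets members of at most $k$ coalitions form a larger one, and deliberation succeeds if it ends with a coalition of the largest possible size. It is known that $k=2$ suffices in Euclidean space, while Elkind, Ghosh and Goldberg showed that the $d$-hypercube may require $k=2^{\Omega(d)}$. We study arbitrary norms on $\mathbb R^d$, with every point available as a proposal, and prove three results.

1. For $d\ge3$, $2$-compromises always succeed *if and only if the norm is smooth*. Under every other norm they can miss a proposal that a strict majority approves.
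2. For $d=2$, they always succeed if and only if no two non-collinear segments of the unit circle meet, and $3$-compromises succeed under every norm.
3. For $d\ge 3$ and $n\ge 8^d$ agents, the compromise size needed in the worst case over norms is $\Theta(2^d\log n)$.

Our upper bound also shows that size $O(d\log n)$ suffices in hypercubes. Finally, under the norms where $2$-compromises always succeed, fair schedules converge within $n^2$ rounds. Without fairness, best responses can take $2^{\Omega(\sqrt n)}$ steps even in the Euclidean plane with four proposals.

## 1 Introduction

Five members of a council are unhappy with a policy that has two components. Each member judges a policy by adding up its deviations from her ideal in the two components. The current policy is $(0,0)$. The members with ideals $(1,1)$ and $(-1,1)$ campaign together, as do those with ideals $(1,-1)$ and $(-1,-1)$. The fifth member, at $(1,0)$, stands alone. A majority would welcome a move to $(1,0)$. Yet no two of the three groups contain three people who can agree on any change, so bilateral talks never assemble this majority. Had the members measured distance in the Euclidean way, such a deadlock could not arise. Which feature of their preferences is to blame?

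Elkind et al. (2021, 2024) introduced a model for questions of this kind, with the aim of relating the geometry of the proposal space to the forms of negotiation that a community needs. They proved that deals between two coalitions find a most popular proposal in Euclidean spaces and in trees, but not in hypercubes. Elkind, Ghosh and Goldberg (2022) then showed that in hypercubes exponentially many coalitions may have to negotiate at once.

Each of these results concerns a particular space. They leave open what separates the good spaces from the bad ones, and how bad a space of a given dimension can be.

### 1.1 Our Contribution

We consider all finite-dimensional normed spaces, with every point allowed as a proposal, and address three questions.

- **When do two-way compromises succeed?** We give a complete answer (Theorem 1). In dimension $d\ge3$ they always succeed exactly when the norm is smooth, that is, differentiable away from the origin. Under a smooth norm, deliberation ends with at most two coalitions. Under any other norm, it can stall without finding an existing majority. No regularity of the norm is assumed. The plane is exceptional: there the only obstruction is a vertex of the unit circle with a straight side on each hand, and three-way compromises always suffice (Theorem 9).

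- **How many coalitions must negotiate otherwise?** In each dimension $d\ge3$ there is a single norm for which no fixed number suffices. For $n\ge8^d$ agents, the worst-case requirement is $\Theta(2^d\log n)$. To guarantee a $(1-\varepsilon)$ fraction of the optimal support, with $\varepsilon\le1/30$ and any number of agents, it is $\Theta(2^d\log(1/\varepsilon))$ (Corollary 13). In hypercubes our upper bound becomes $O(d\log n)$. Hence the lower bound of Elkind, Ghosh and Goldberg can only be attained by electorates that are doubly exponential in $d$.

- **How fast is deliberation?** Whenever the norm guarantees success for two-way compromises, every fair schedule terminates within $n^2$ rounds (Proposition 14). Elkind, Ghosh and Goldberg asked about the speed of convergence in fixed dimension, with few proposals, and under best responses. Without fairness, deliberation can take $2^{\Omega(\sqrt n)}$ steps under all three restrictions at once (Proposition 15).

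### 1.2 Related Work

The closest works are the two discussed above. That smoothness suffices is a short adaptation of the Euclidean argument of Elkind et al. (2021, 2024). The substance of Theorem 1 is the converse. Our lower bound uses coalitions of geometrically decreasing sizes, an idea from the hypercube construction of Elkind, Ghosh and Goldberg (2022). Their construction lets the dimension grow with $k$, while ours works in one fixed space.

Briman, Shapiro and Talmon (2025) study automated generation of compromises in a related model. Goel and Lee (2016) and Fain et al. (2017) analyze deliberation in small groups under different objectives. The role of the metric in spatial politics is discussed by Humphreys and Laver (2010).

We use several tools from geometry. The factor $2^d$ in our upper bound is the bound on the fractional illumination number of symmetric convex bodies (Naszódi 2009; Artstein-Avidan and Slomka 2015). The proof of Theorem 1 uses Kakutani's fixed-point theorem and ends with the classical ruler construction of a harmonic conjugate. Proposition 15 is in the spirit of slow blocking-pair dynamics in matching markets (Ackermann et al. 2011).

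## 2 Preliminaries

**The model.** There are $n$ agents in a metric space, possibly sharing locations, together with a set of proposals and a status quo. An agent *approves* a proposal if it is strictly closer to her than the status quo. Every agent approves some proposal.

A *coalition structure* partitions the agents into coalitions, each equipped with a proposal that all its members approve. In a *$k$-compromise*, at most $k$ coalitions select a proposal $x$. Their members who approve $x$ form a new coalition, which must be strictly larger than each participating coalition. The remaining members of each participating coalition stay together. A structure is *$k$-terminal* if it admits no $k$-compromise. Throughout, $k\ge2$.

Call a set of agents *feasible* if they approve a common proposal, and let $\mathrm{OPT}$ be the largest size of a feasible set. A structure is *successful* if it has a coalition of size $\mathrm{OPT}$. The definitions give the following criterion.

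> **(T)** A structure is $k$-terminal if and only if no union of at most $k$ coalitions contains a feasible set larger than each of those coalitions.

We may therefore treat structures as partitions into feasible sets. Every such partition can be reached from singletons by merging, so all our terminal structures are outcomes of deliberations that start from singletons. By (T), a $k$-terminal structure is successful if every feasible set meets at most $k$ coalitions.

We consider two kinds of spaces. In both, the status quo is $0$, every point is a proposal, and agents are nonzero points.

- **Normed spaces:** $\mathbb R^d$ with distance $\|x-y\|$ for an arbitrary norm. The norm is *$k$-successful* if, for every set of agents, every $k$-terminal structure is successful.
- **Hypercubes:** $\{0,1\}^d$ with the Hamming distance.

**Faces.** Fix a norm. Let $Q$ be the dual unit ball and $\Sigma$ its boundary. The *face* of a vector $v\ne0$ is
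$$F(v)=\{f\in Q:\langle f,v\rangle=\|v\|\}\subseteq\Sigma .$$
This compact convex set is the subdifferential of the norm at $v$. We use the word "face" only for sets of this form. A point that forms a face by itself is *exposed*. The norm is *smooth* if every face is a single point.

Write $u^+=\{f:\langle f,u\rangle>0\}$. Hyperplanes pass through $0$ unless they are called affine.

If $v$ approves $x$, then $F(v)\subseteq x^+$, because $\|v\|-\langle f,x\rangle\le\|v-x\|<\|v\|$ for $f\in F(v)$. Conversely, the right derivative of $t\mapsto\|v-tu\|$ at $0$ is $-\min_{f\in F(v)}\langle f,u\rangle$. So if $F(v)\subseteq u^+$, then $v$ approves $tu$ for all small $t>0$. Thus *a set of agents is feasible if and only if their faces lie in a common open half-space $u^+$.* We call a finite family of faces feasible under the same condition.

We need four facts. The first three are standard (Schneider 2014).

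- **(F1)** The faces cover $\Sigma$. The negative of a face is a face, and so is a nonempty intersection of two faces.
- **(F2)** Every sequence of faces has a subsequence that *approaches* some face, meaning that it eventually lies in any given neighborhood of that face.
- **(F3)** Each face is the convex hull of the extreme points of $Q$ that it contains. Each extreme point of $Q$ is a limit of exposed points (Straszewicz's theorem).
- **(F4)** For faces $F,G$, the family $\{F,-G\}$ is feasible if and only if $F\cap G=\varnothing$. Necessity is clear. For sufficiency, write $F=F(v)$ and $G=F(w)$ with $\|v\|=\|w\|=1$, and use $(v-w)^+$.

## 3 Success of Two-Way Compromises

A *polygonal vertex* of a normed plane is a point at which two non-collinear segments of the unit circle meet. Our main result is the following.

**Theorem 1.** *For a norm on $\mathbb R^d$ with $d\ge2$, the following are equivalent.*

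- *(a) The norm is $2$-successful.*
- *(b) Every $2$-terminal structure has at most two coalitions.*
- *(c) Whenever a strict majority of the agents approves some proposal, every $2$-terminal structure has a coalition containing a strict majority.*
- *(d) Either $d\ge3$ and the norm is smooth, or $d=2$ and there is no polygonal vertex.*

For instance, $\ell_p$ is $2$-successful in dimension $d\ge2$ exactly when $1<p<\infty$. A planar norm whose unit ball is a lens, the intersection of two distinct discs, is $2$-successful without being smooth. The theorem says that no such example exists in higher dimensions.

The implications (b)$\Rightarrow$(a)$\Rightarrow$(c) are immediate. To obtain (b), call a norm *two-sided* if, in every set of agents, the complement of each inclusion-maximal feasible set is feasible.

**Lemma 2.** *Two-sided norms satisfy (b), and smooth norms are two-sided.*

*Proof.* By (T), a largest coalition of a $2$-terminal structure is a maximal feasible set. If its complement is feasible, then any two further coalitions could merge. This proves the first claim.

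Now let the norm be smooth, and let $C$ be a maximal feasible set with faces in $u^+$. Perturb $u$ so that $u^\perp$ misses the faces of all agents, which are finitely many points. By maximality, every agent outside $C$ has her face in $(-u)^+$. ∎

All failures in this section come from one construction, which generalizes the council in the introduction.

**Lemma 3.** *Assume (c). Let $\mathcal S$ be a finite feasible family of faces and let $F$ be a face. Suppose that some hyperplane misses every member of $\mathcal S\cup\{F\}$ that is not a single point. Then $\mathcal S\cup\{F\}$ or $\mathcal S\cup\{-F\}$ is feasible.*

*Proof.* Suppose that neither is feasible, and let $s=|\mathcal S|\ge1$. Create three coalitions, with one agent for each face of $\mathcal S$, of $-\mathcal S$, and of $\{F\}$, respectively.

The first two coalitions consist of $s$ opposite pairs, so a feasible subset of their union has at most $s$ agents. Moreover, $\mathcal S\cup\{F\}$ and $(-\mathcal S)\cup\{F\}$ are both infeasible. Hence the structure is $2$-terminal.

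Perturb the given hyperplane so that it also misses the one-point faces. Its side containing $F$ then contains $G$ or $-G$ for each $G\in\mathcal S$. So $s+1$ of the $2s+1$ agents form a feasible set, contradicting (c). ∎

### 3.1 Dimension Three and Higher

Throughout this subsection we assume (c) and $d\ge2$. The assumption $d\ge3$ is needed only in the final step. We group the faces into convex *blocks*, show that certain hyperplanes cannot cut a block, and deduce that every block is a point.

**Lemma 4.** *Having a common point is an equivalence relation on faces. Call the union of an equivalence class a block. The blocks partition $\Sigma$ and have the following properties.*

1. *The relation of lying in the same block is closed in $\Sigma\times\Sigma$.*
2. *For each block $B$, the set $\operatorname{cone}B=\{tf:t\ge0,\ f\in B\}$ is convex, and $B$ lies in an open half-space.*

*Proof.* Suppose that a face $F$ meets two disjoint faces $F_1,F_2$, and put $P_i=F\cap F_i$. By (F4), $\{P_1,-P_2\}$ is feasible, but it becomes infeasible when either $F$ or $-F$ is added. A hyperplane missing $F$ also misses $P_1$ and $-P_2$. This contradicts Lemma 3, so the relation is transitive.

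For (1), let $f_i\to f$ and $g_i\to g$, with $f_i$ and $g_i$ in the same block. Choose faces $F_i\ni f_i$ and $G_i\ni g_i$, and points $h_i\in F_i\cap G_i$. Along a subsequence, $h_i$ converges and $F_i,G_i$ approach faces $F,G$. Then $f\in F$, $g\in G$ and $F\cap G\ne\varnothing$. In particular, blocks are compact.

For (2), note that $B\cap(-B)=\varnothing$, since no face meets its negative. Take $f_1,f_2\in B$ and project the segment between them radially onto $\Sigma$. Suppose that this arc leaves $B$. Passing to a subarc, we may assume that only its endpoints $f_1,f_2$ lie in $B$.

Take interior points of the arc tending to $f_1$, and faces $G_i$ containing them. These faces are disjoint from $B$, and we may assume that they approach a face $F_1\ni f_1$. Let $F_2$ be a face containing $f_2$. Since $F_1\cap(-F_2)=\varnothing$, the faces $F_1,F_2$ lie in a common half-space $w^+$. So does $G=G_i$ for large $i$.

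The family $\{F_1,-G\}$ is feasible by (F4). Adding $-F_2$ makes it infeasible, because $F_1$ meets $F_2$. Adding $F_2$ also makes it infeasible, because $G$ contains a positive combination of $f_1$ and $f_2$. As $w^\perp$ misses all these faces, this contradicts Lemma 3.

Thus $\operatorname{cone}B$ is convex. It contains no line, so $0\notin\operatorname{conv}B$, and $B$ lies in an open half-space. ∎

Call a subset of $\Sigma$ *saturated* if it is a union of blocks. By Lemma 4(1), the union of the blocks meeting a compact set is compact. Equivalently, the union of the blocks contained in an open subset of $\Sigma$ is open.

The next lemma uses the theorem of Kakutani (1941): if $\Psi$ maps each point of a closed ball to a nonempty convex subset of that ball and has a closed graph, then $f\in\Psi(f)$ for some $f$.

**Lemma 5.** *If a saturated open set $\Omega\subseteq\Sigma$ meets $u^+$, then $\Omega\cap u^+$ contains a nonempty saturated open set.*

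*Proof.* It suffices to find one block inside $\Omega\cap u^+$. Suppose that there is none. Write $B(f)$ for the block of $f$. Fix $f_0\in\Omega\cap u^+$, and choose $w$ with $B(f_0)\subseteq w^+$. Replacing $\Omega$ by the union of the blocks in $\Omega\cap w^+$, we may assume that $\Omega\subseteq w^+$. Choose a saturated open set $\Omega'\supseteq B(f_0)$ whose closure lies in $\Omega$.

Identify $\Sigma\cap w^+$ radially with the affine hyperplane $A=\{f:\langle f,w\rangle=1\}$. The blocks in $\Omega$ become compact convex subsets of $A$. For $f\in A$, define
$$\Phi(f)=\begin{cases}B(f)\setminus u^+,&f\in\Omega',\\ B(f),&f\in\partial\Omega',\\ \{f\},&\text{otherwise.}\end{cases}$$
These sets are nonempty, compact and convex.

The graph of $\Phi$ is closed. This is clear outside the closure of $\Omega'$, and inside $\Omega'$ it follows from Lemma 4(1). At boundary points it follows from the same lemma, because $\Phi(f)\subseteq B(f)$ in all three cases.

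The blocks meeting the closure of $\Omega'$ form a compact subset of $A$, so the sets $f-\Phi(f)$ are uniformly bounded. Hence $f\mapsto f_0+f-\Phi(f)$ maps a large ball of $A$ centered at $f_0$ into itself. A fixed point $f$ satisfies $f_0\in\Phi(f)$. Then $f\in B(f_0)\subseteq\Omega'$, and so $f_0\notin u^+$, a contradiction. ∎

A *tip* is a point of a block $B$ that spans an extreme ray of $\operatorname{cone}B$. Every block has a tip, and the negative of a tip is a tip.

**Lemma 6.** *Finitely many hyperplanes cannot cover all tips. Moreover, the exposed points in any neighborhood of a tip span $\mathbb R^d$.*

*Proof.* A nonempty open subset of $\Sigma$ lies in no hyperplane. So, by Lemma 5, every nonempty saturated open set contains another one that avoids a given hyperplane. Iterating proves the first claim.

Let $O$ be an open neighborhood of a tip $z$ of a block $B$. Project $B$ radially onto an affine hyperplane as above. There $z$ is an extreme point of $B$, so it lies outside the compact set $\operatorname{conv}(B\setminus O)$. Hence there is a vector $u$ with $z\in u^+$ and $B\setminus O\subseteq(-u)^+$.

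Apply Lemma 5 to the union of the blocks contained in $O\cup(-u)^+$. We obtain a nonempty saturated open set $\Omega\subseteq O$. This set spans $\mathbb R^d$ and is a union of faces. By (F3), the extreme points of $Q$ in $\Omega$ span $\mathbb R^d$. Since $\Omega$ is open, so do the exposed points in $\Omega$. ∎

A hyperplane *cuts* a block if the block has points strictly on both of its sides.

**Lemma 7.** *No hyperplane spanned by tips cuts a block.*

*Proof.* Suppose that tips $z_1,\dots,z_{d-1}$ span a hyperplane $u^\perp$ that strictly separates two points $f,f'$ of a block $B$. In this proof lengths are Euclidean, and $u$ is a unit vector.

Fix a small $\delta>0$. For each $i$, Lemma 6 gives $d$ linearly independent exposed points within distance $\delta$ of $z_i$. Let $\bar z_i$ be their average, and choose $u'\ne0$ orthogonal to $\bar z_1,\dots,\bar z_{d-1}$. The inner products of $u'$ with the $i$-th group sum to zero and are not all zero. So this group contains points $p_i,q_i$ with
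$$\langle p_i,u'\rangle>0>\langle q_i,u'\rangle .$$
Therefore the family $\mathcal S$ of the one-point faces $p_i$ and $-q_i$, for $i\le d-1$, is feasible.

Every unit vector $w$ that is positive on $\mathcal S$ satisfies $|\langle z_i,w\rangle|\le\delta$ for all $i$. For small $\delta$, such a $w$ is so close to $u$ or $-u$ that $w^\perp$ strictly separates $f$ from $f'$.

Let $F\ni f$ and $F'\ni f'$ be faces. Some hyperplane misses $B$ and $-B$, so we can apply Lemma 3 twice. We obtain signs $\sigma,\sigma'$ for which $\mathcal S\cup\{\sigma F,\sigma'F'\}$ is feasible. Since $F$ meets $F'$, we have $\sigma=\sigma'$. A vector $w$ witnessing feasibility thus has $f$ and $f'$ on the same side of $w^\perp$, a contradiction. ∎

*Proof of Theorem 1 for $d\ge3$.* By Lemma 2, it remains to show that (c) implies smoothness.

We first observe that *if a line is an intersection of hyperplanes spanned by tips, then it is spanned by a tip.* Indeed, let $z\in\Sigma$ lie on the line, and write $z=g+g'$ with $g,g'\in\operatorname{cone}B(z)$. Each of the hyperplanes contains $z$ and does not cut $B(z)$, so it contains $g$ and $g'$. Hence $g$ and $g'$ lie on the line, and $z$ is a tip.

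Suppose that the norm is not smooth. Then some block $B$ has more than one point, and so it has two linearly independent tips $b_1,b_2$. By Lemma 6, we can extend them to a basis $b_1,\dots,b_d$ of tips, and find a tip $z=\sum_i\zeta_ib_i$ with all $\zeta_i\neq0$. Let $x_1,\dots,x_d$ denote coordinates in this basis.

If $\zeta_1\zeta_2>0$, then the tips $z,b_3,\dots,b_d$ span the hyperplane $x_1/\zeta_1=x_2/\zeta_2$. It strictly separates $b_1$ from $b_2$, contradicting Lemma 7.

If $\zeta_1\zeta_2<0$, put $z'=z-\zeta_2b_2$ and $z''=z-\zeta_1b_1$. The vector $z'$ spans the line
$$\operatorname{span}(z,b_2)\cap\operatorname{span}(b_i:i\ne2).$$
The plane $\operatorname{span}(z,b_2)$ is an intersection of hyperplanes spanned by tips, since $z,b_2$ extend to a basis of tips. By the observation, $z'$ is a multiple of a tip, and likewise so is $z''$. Since $d\ge3$, the vectors $z',z'',b_4,\dots,b_d$ span the hyperplane
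$$\frac{x_1}{\zeta_1}+\frac{x_2}{\zeta_2}-\frac{x_3}{\zeta_3}=0 .$$
It strictly separates $b_1$ from $b_2$, again contradicting Lemma 7. ∎

### 3.2 Normed Planes

In the plane, each face is a point or a segment, which we call an *edge*. A relative interior point of an edge belongs to no other face.

**Lemma 8.** *A planar norm without polygonal vertices is two-sided.*

*Proof.* Consider an edge $F(v)=[p,q]$ with $\|v\|=1$. If $p$ lies in a different face $F(w)$ with $\|w\|=1$, then $[v,w]$ is a segment of the unit circle on the line $\langle p,\cdot\rangle=1$. If $q$ also lay in a different face, then $v$ would be a polygonal vertex. So every edge has a *private* endpoint, which lies in no other face.

Let $C$ be a maximal feasible set of agents, with faces in $u^+$. Perturb $u$ so that the line $u^\perp$ avoids the agents' one-point faces and the endpoints of their edges. If the line still meets an agent's face, then it crosses the relative interiors of two opposite edges $\pm F$. Neither is the face of a member of $C$.

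Rotate the line along $F$ to the private endpoint, and then slightly further. It meets no agent's face other than $\pm F$ on the way, and at the end it meets none. The faces of $C$ therefore stay on one side. By maximality, the faces of all other agents lie on the other side. ∎

*Proof of Theorem 1 for $d=2$.* Lemmas 2 and 8 give (d)$\Rightarrow$(b). Suppose that $v$ is a polygonal vertex. The midpoints of the two segments at $v$ have distinct one-point faces, both contained in $F(v)$. So intersection of faces is not transitive, and (c) fails by Lemma 4. ∎

In the plane, one more coalition always repairs the failure. The proof is in the appendix.

**Theorem 9.** *Every norm on $\mathbb R^2$ is $3$-successful.*

## 4 Size of Compromises

We now ask how large $k$ must be in higher dimensions. We begin with an upper bound that applies to any deliberation space.

**Theorem 10.** *Let $\tau$ be a positive integer such that every set $A$ of agents has a feasible subset of size at least $|A|/\tau$. Let $k\ge2\tau$. Then every $k$-terminal structure has a coalition of size at least $(1-e^{-k/(4\tau)})\,\mathrm{OPT}$. If also $k\ge2\tau\ln n$, then the structure is successful.*

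*Proof.* Let $a_1\ge a_2\ge\cdots$ be the coalition sizes, followed by zeros. Put $S_j=\sum_{i\ge j}a_i$ and $\theta=1-1/(2\tau)$, so that $\theta^k<1/2$. By (T), a feasible subset of the union of coalitions $j,\dots,j+k-1$ has at most $a_j$ agents. Consequently,
$$S_j-S_{j+k}\le\tau a_j=\tau(S_j-S_{j+1}),\qquad \mathrm{OPT}\le\sum_{i\ge0}a_{ik+1}.\tag{1}$$

We show that $S_{j+1}\le\theta S_j$, by downward induction on $j$. This is trivial for large $j$. The induction hypothesis gives $S_{j+k}\le\theta^{k-1}S_{j+1}$, so (1) yields
$$(\tau-\theta^{k-1})S_{j+1}\le(\tau-1)S_j .$$
The claim follows because $\theta(\tau-\theta^{k-1})=\tau-\tfrac12-\theta^k\ge\tau-1$.

Thus $S_{j+1}\le\theta^jn$. If $k\ge2\tau\ln n$, then $S_{k+1}<1$. There are then at most $k$ coalitions, and the structure is successful.

In general, for $i\ge1$, the term $a_{ik+1}$ is at most the average of the $\tau$ consecutive terms ending with it. These windows are disjoint. Using (1) and $n/\tau\le\mathrm{OPT}$, we get
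$$\mathrm{OPT}-a_1\le\frac{S_{k-\tau+2}}{\tau}\le\theta^{k-\tau+1}\,\frac n\tau\le e^{-k/(4\tau)}\,\mathrm{OPT}.\qquad∎$$

**Corollary 11.** *Theorem 10 applies with $\tau=2^d$ to every norm on $\mathbb R^d$, and with $\tau=d$ to the $d$-hypercube. In particular, for $n\ge3$, compromises of size $\lceil2d\ln n\rceil$ guarantee success in the $d$-hypercube.*

*Proof.* For norms we recall the standard volume argument. Rescale each agent to have norm $1$, which does not change her face. She now approves an open ball of radius $1$ inside the ball of radius $2$ about the origin. A uniformly random point of the larger ball is therefore approved by $2^{-d}|A|$ members of $A$ in expectation.

In the hypercube, every agent approves at least one of the $d$ unit vectors. ∎

For norms, both the exponential dependence on $d$ and the logarithmic dependence on $n$ are necessary, and they are necessary simultaneously.

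**Theorem 12.** *For each $d\ge3$ there is a norm on $\mathbb R^d$ with the following property. For every $k\ge2$, there is a $k$-terminal structure with $2k$ coalitions whose largest coalition has size*
$$a_1\le14k\cdot7^{16k/2^d},\qquad\text{while}\qquad \mathrm{OPT}\ge a_1+k .$$
*In particular, this norm is not $k$-successful for any $k$.*

The proof is in the appendix. Each coalition contains a group of dissenters who would be lost in a move to the more popular proposal. This group is exactly large enough to cancel the gain from any $k-1$ smaller partners. Three dimensions suffice to arrange this for all $k$ under one norm. The other $d-3$ dimensions slow the decay of the coalition sizes by a factor of $2^{d-3}$.

**Corollary 13.** *Let $d\ge3$.*

1. *For $n\ge8^d$, the least $k$ that guarantees success for at most $n$ agents under every norm on $\mathbb R^d$ lies between $2^d\ln n/200$ and $\lceil2^{d+1}\ln n\rceil$.*
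2. *For $0<\varepsilon\le1/30$, the least $k$ that guarantees a coalition of size at least $(1-\varepsilon)\mathrm{OPT}$, for all sets of agents and all norms on $\mathbb R^d$, is $\Theta(2^d\log(1/\varepsilon))$, with absolute constants.*

*Proof.* The upper bounds follow from Corollary 11.

If $2\le k\le2^d\ln n/200$, then the number of agents in Theorem 12 is at most
$$28k^2\,7^{16k/2^d}\le0.0007\,(\ln n)^2\,n^{2/3}\,n^{1/6}\le n .$$
Here we used $4^d\le n^{2/3}$ and $\ln n\le12n^{1/12}$. This proves (1).

In the same instance, $1-a_1/\mathrm{OPT}\ge7^{-16k/2^d}/15$. So the guarantee in (2) forces $k\ge2^d\ln(1/(15\varepsilon))/(16\ln7)$. ∎

## 5 Speed of Convergence

Suppose that agents meet in pairs. When two agents meet and their two coalitions admit a $2$-compromise, some such compromise takes place. A *round* is a sequence of meetings in which every pair of agents meets at least once, and a *fair schedule* is a sequence of rounds. An adversary may choose both the meetings and the compromises.

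**Proposition 14.** *Under any $2$-successful norm on $\mathbb R^d$, $d\ge2$, every fair schedule reaches a successful $2$-terminal structure within $n^2$ rounds.*

*Proof.* The norm is two-sided, by Theorem 1 and Lemmas 2 and 8. Let $a_1\ge a_2$ be the two largest coalition sizes, with $a_2=0$ if there is only one coalition. The pair $(a_1,a_2)$ never decreases lexicographically, and it increases whenever one of the two largest coalitions takes part in a compromise. It has at most $n^2$ values, so it stays constant throughout one of the first $n^2$ rounds.

If that round starts with a single coalition, we are done. Otherwise, let $C_1,C_2$ be the two largest coalitions at its start. Neither changes during the round. Every other agent meets a member of $C_1$ without effect, so $C_1$ is a maximal feasible set, and its complement is feasible.

An agent outside $C_1\cup C_2$ would then trigger a compromise on meeting a member of $C_2$. So there is no such agent. Finally, $C_1$ and $C_2$ meet without effect. The structure is therefore $2$-terminal, and hence successful. ∎

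A compromise is a *best response* if the new coalition is a largest feasible subset of the union of the participating coalitions. Requiring best responses is no substitute for fairness.

**Proposition 15.** *For each $m\ge1$ there are $n=2m(m+1)$ agents at four points of the Euclidean plane who, starting from singletons, can make at least $2^{m+1}-3=\Omega(2^{\sqrt{n/2}})$ consecutive best-response $2$-compromises. Only the four proposals $(\pm\frac12,\pm\frac12)$ are used.*

*Proof.* For each *level* $j\le m$, create two horizontal groups at $(-1)^je_1$ and two vertical groups at $(-1)^je_2$. Each of these groups has $j$ agents. A set of agents is feasible exactly when it contains no two opposite points, and in that case it approves one of the four proposals. First merge each group into a coalition of its own.

We describe a procedure that unites a horizontal group $H$ and a vertical group $V$ of level $j$. It starts and ends with every group of lower level forming a separate coalition. For $j=1$, merge $H$ and $V$. For $j>1$, run the procedure twice on level $j-1$ to obtain coalitions $h\cup v$ and $h'\cup v'$. Then perform
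$$\begin{aligned}H,\ h\cup v&\ \longrightarrow\ H\cup v,\ h,\\ V,\ h'\cup v'&\ \longrightarrow\ h'\cup V,\ v',\\ H\cup v,\ h'\cup V&\ \longrightarrow\ H\cup V,\ v,\ h'.\end{aligned}$$
The new coalitions have sizes $2j-1$, $2j-1$ and $2j$, so these are valid compromises. On each axis, each of them takes the larger of the opposing groups present, so they are best responses.

The number of steps satisfies $t_1=1$ and $t_j=2t_{j-1}+3$. Hence $t_m=2^{m+1}-3$. ∎

## 6 Conclusions and Future Work

Among norms in dimension at least three, smoothness is exactly what makes bilateral negotiation reliable. Without it, a majority for change can go undiscovered, and for some norms no fixed number of negotiating coalitions is enough. The required number nevertheless grows at most logarithmically with the electorate, and for approximate success it does not depend on the electorate at all. These guarantees concern outcomes and numbers of rounds. Finding an individual compromise remains NP-hard in Euclidean spaces of unbounded dimension (Elkind, Ghosh and Goldberg 2022).

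Several questions remain. For $d\ge3$, we do not know which norms are $k$-successful for a given $k\ge3$, or for some finite $k$. Lemma 3 relies on central symmetry, so asymmetric convex distances would need a different argument. We have also not determined for which $n$ the bound $O(d\log n)$ is tight in hypercubes.

## Appendix: Omitted Proofs

### Proof of Theorem 9

Consider a $3$-terminal structure. It suffices to show that every feasible set meets at most three coalitions.

Agents with the same face lie in the same coalition, since otherwise one of them could move to a weakly larger coalition. If $Q$ is a parallelogram, then an open half-plane contains at most three faces, and we are done. Assume that $Q$ is not a parallelogram.

Let $C_1$ be a largest coalition, with faces in $u^+$. Choose $u$ so that $u^\perp$ avoids the agents' one-point faces and the endpoints of their edges. If $u^\perp$ misses all the agents' faces, then there are at most two coalitions, as in Lemma 2. Otherwise it crosses two opposite edges $\pm F$. Write $F=[p,q]$ with $p\in u^+$.

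Since $C_1$ is maximal, the face of each agent outside $C_1$ is $F$, $-F$, or a *lower* face, meaning one contained in the arc of $\Sigma\cap(-u)^+$ from $q$ to $-p$. No face contains both $q$ and $-p$, because $Q$ is not a parallelogram. Each of the following families of agents' faces lies in an arc of angle less than $\pi$, and is therefore feasible:

- all lower faces;
- $F$ together with the lower faces avoiding $-p$;
- $-F$ together with the lower faces avoiding $q$.

Let $C_2$ be a largest remaining coalition. It is a maximal feasible subset of the complement of $C_1$.

If no member of $C_2$ has face $\pm F$, then $C_2$ contains all agents with lower faces. At most two coalitions remain, one for $F$ and one for $-F$. No feasible set meets both.

Otherwise, by symmetry, a member of $C_2$ has face $F$. No face in $C_2$ then contains $-p$, so by maximality $C_2$ consists of all agents in the second family. All remaining agents belong to the third family, and so they form at most one coalition. ∎

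### Proof of Theorem 12

We build a planar configuration, realize it by faces of a norm on $\mathbb R^3$, and then define the coalitions.

**A planar configuration.** For each $m$, we construct segments $W_j,G_j$ and points $z_j$ in $\mathbb R^2$, for $j\in[m]$, with the following properties.

- (i) $z_j\notin\operatorname{conv}(W_j\cup G_j)$.
- (ii) $z_i\in\operatorname{conv}(W_j\cup G_j)$ for $i>j$.
- (iii) $z_j\in\operatorname{conv}(W_j\cup W_i)$ and $z_j\in\operatorname{conv}(W_j\cup G_i)$ for $i>j$.
- (iv) In the list $W_1,z_1,\dots,W_m,z_m,G_1,\dots,G_m$, each set is disjoint from the convex hull of its predecessors.

Let $\ell_j$ be the line $y=2jx-j^2$, which touches the parabola $y=x^2$ at $o_j=(j,j^2)$. Let $W_j$ be the part of $\ell_j$ with $0\le x\le j+\frac14$. For $i>j$, the segment $W_j$ lies strictly above $\ell_i$, the point $o_i$ lies strictly above $\ell_j$, and the endpoint $(0,-i^2)$ of $W_i$ lies strictly below $\ell_j$.

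For $j=1,\dots,m$ in turn, choose a line parallel to $\ell_j$ that passes strictly above $W_1,\dots,W_m$ and $G_1,\dots,G_{j-1}$. Let $G_j$ be a segment of this line that is long enough for two conditions to hold. First, $\operatorname{conv}(W_j\cup G_j)$ contains each $o_i$ with $i>j$ in its interior. This is possible because $o_i$ lies strictly between the two parallel lines. Second, for each $i<j$, the segment $G_j$ has a point strictly below $\ell_i$. This is possible because the slopes differ.

Finally, put $z_j=o_j-(0,\eta)$ for a sufficiently small $\eta>0$. Properties (i) and (ii) are immediate. Property (iii) holds because $o_j$ is in the relative interior of $W_j$, while $W_i$ and $G_i$ have points strictly below $\ell_j$.

For (iv), the predecessors of $W_j$ lie strictly above $\ell_j$. Those of $z_j$ lie on or above $\ell_j$. Those of $G_j$ lie strictly below the line containing $G_j$.

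**One norm for all $m$.** Let $|\cdot|$ denote Euclidean length. Put $c_m=(1/m,0)$, and let $\delta_m=1/(m(m+1))$ be its distance to the nearest other such point. Scale and translate the $m$-th configuration into the disc of radius $\delta_m/4$ about $c_m$. Index the segments and points of all configurations together as $P_\alpha$. They all lie in the disc $\Delta$ of radius $2$ about the origin.

Within one configuration, there are affine functions $g_\alpha$ such that $g_\alpha>g_\beta$ on $P_\alpha$ whenever $\beta\ne\alpha$. To find them, go through the list in (iv). At each step, take a sufficiently large multiple of an affine function that is positive on the current set and negative on its predecessors.

Scale the functions of configuration $m$ by a common positive factor so that $|g_\alpha|\le\delta_m^2/8$ on $\Delta$, and define
$$h_\alpha(f)=g_\alpha(f)+2\langle c_m,f\rangle-|c_m|^2+7 .$$
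Then $1\le h_\alpha\le12$ on $\Delta$. Suppose that $\alpha$ and $\beta$ belong to different configurations $m$ and $m'$, and put $D=|c_m-c_{m'}|\ge\max(\delta_m,\delta_{m'})$. For $f\in P_\alpha$,
$$h_\alpha(f)-h_\beta(f)\ge|f-c_{m'}|^2-|f-c_m|^2-\frac{D^2}4\ge\frac{D^2}4\ge\frac{\delta_{m'}^2}4 .$$
Each configuration is finite. Hence for each $\beta$ there is a $\mu_\beta>0$ such that $h_\beta\le h_\alpha-\mu_\beta$ on $P_\alpha$ for all $\alpha\ne\beta$.

Define $v_\alpha\in\mathbb R^3$ by $h_\alpha(f)=\langle(f,1),v_\alpha\rangle$, and put
$$\widehat P_\alpha=\{(f,1)/h_\alpha(f):f\in P_\alpha\},\qquad \|v\|=\sup_\alpha\max_{g\in\widehat P_\alpha}|\langle g,v\rangle| .$$
Each $\widehat P_\alpha$ is a segment or a point. Their union is bounded and spans $\mathbb R^3$, so this formula defines a norm.

The function $\langle\cdot,v_\beta\rangle$ equals $1$ on $\widehat P_\beta$, and takes values in $(0,1-\mu_\beta/12]$ on every other $\widehat P_\alpha$. So near $v_\beta$ the norm coincides with the support function of $\widehat P_\beta$. It follows that $\|v_\beta\|=1$ and $F(v_\beta)=\widehat P_\beta$.

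Now fix $k$ and take the configuration with $m=2k$. Reuse the names $W_j,G_j$ for the corresponding faces, and let $Y_j$ be the negative of the face corresponding to $z_j$. All the faces $W_j,G_j$ lie in $e_3^+$. By separation, a family of them is feasible together with $Y_j$ exactly when $z_j$ lies outside the convex hull of the corresponding planar segments. Properties (i)–(iii) therefore give:

- **(P1)** The family of all faces $W_j,G_j$ is feasible, and so is each family $\{W_j,G_j,Y_j\}$.
- **(P2)** For $i>j$, the families $\{W_j,G_j,Y_i\}$, $\{W_j,Y_j,W_i\}$ and $\{W_j,Y_j,G_i\}$ are infeasible.

**Higher dimensions.** On $\mathbb R^3\times\mathbb R^{d-3}$, use the norm $\max(\|v\|,\|t\|_\infty)$. Call the $L=2^{d-3}$ vectors $\sigma\in\{\pm1\}^{d-3}$ *colors*. We use *colored* agents $(v,\sigma)$ and *neutral* agents $(v,0)$, always with $\|v\|=1$. The *type* of such an agent is $F(v)$. For $d=3$ there is one color, and "neutral" is only a label.

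A set of these agents is feasible if and only if their types are feasible and all its colored members have the same color. Indeed, an agent $(v,\sigma)$ approves $(x,t)$ only if $v$ approves $x$ and $t$ has sign pattern $\sigma$. A neutral agent also needs $v$ to approve $x$. Conversely, if $v$ approves $x$, then both $(v,\sigma)$ and $(v,0)$ approve $(x,\sigma/2)$.

**The coalitions.** Assign colors to the indices $1,\dots,m$ cyclically, with period $L$, and put
$$a_j=(m-j+1)\,7^{\,1+\lfloor(m-j)/L\rfloor}.$$
This sequence is strictly decreasing. We define coalitions $C_m,\dots,C_1$ in this order, with $|C_j|=a_j$.

Call an agent of $C_{j+1}\cup\dots\cup C_m$ *available to $j$* if she is neutral or has the color of $j$. Let $R_j$ be the number of these agents. Let $q_j\le R_j$ be the largest number of available agents of $W$- or $G$-type that can be found in at most $k-1$ coalitions. The coalition $C_j$ consists of:

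- one neutral agent of type $W_j$;
- $q_j$ agents of type $Y_j$, with the color of $j$;
- $a_j-q_j-1$ agents with the color of $j$, divided as evenly as possible into a group of type $W_j$ and a group of type $G_j$.

We have
$$R_j+1\le(m-j+1)+\sum_{i\ge1:\ j+iL\le m}a_{j+iL}\le\frac{a_j}7+\frac{a_j}6<\frac{a_j}3 .$$
So $C_j$ is well defined, and each of its last two groups has more than $R_j$ members. By (P1), $C_j$ is feasible.

**The structure is $k$-terminal.** By (T), it suffices to prove the following claim: if a feasible set $A\subseteq C_j\cup\dots\cup C_m$ meets at most $k$ coalitions, then $|A|\le a_j$. We use downward induction on $j$. The case $j=m$ is trivial.

If $A$ has no colored member of $C_j$, then $|A|\le1+a_{j+1}\le a_j$ by induction. Otherwise, all members of $A\setminus C_j$ are available to $j$, and they lie in at most $k-1$ coalitions. There are three cases.

1. $A$ misses the colored $W_j$-group or the colored $G_j$-group entirely. Then $|A|\le(a_j-R_j)+R_j=a_j$.
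2. $A$ meets both groups and contains an agent of type $Y_j$. Then $A\subseteq C_j$ by (P2).
3. $A$ meets both groups and contains no agent of type $Y_j$. By (P2), it contains no agent of type $Y_i$ with $i>j$. Hence $|A|\le(a_j-q_j)+q_j=a_j$.

This proves the claim.

**The structure is unsuccessful.** Consider all agents of $W$- or $G$-type who are neutral or have the color of index $1$. By (P1), they form a feasible set. This set contains $a_1-q_1$ members of $C_1$ and $q_1$ members of some $k-1$ other coalitions. It also contains the neutral member of each of the remaining $k$ coalitions. Hence $\mathrm{OPT}\ge a_1+k$. Finally,
$$a_1\le2k\cdot7^{1+2k/L}=14k\cdot7^{16k/2^d}.\qquad∎$$
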